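\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Coresets for Clustering with Large Powers:\\ Importance Sampling Can Be Exponentially Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Vishnoi proved that a $0.01$-coreset for Euclidean $(k,z)$-clustering may need $\Omega(k2^{z/20})$ points. We determine how much of this exponential dependence remains when the $z$-th root of the cost has to be preserved only within a constant factor $\alpha>1$. For every fixed $k$ and $\alpha$, in unrestricted dimension, we find the exact base of the exponential as $z\to\infty$. The answer depends on whether coreset points must be input points.

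If they may be arbitrary, the optimal size is $(\max\{1,\sqrt2/\alpha\}+o(1))^z$. If they must be input points, as in importance sampling, it is $(\Lambda_k(\alpha)+o(1))^z$, where $\Lambda_k$ is given by an explicit extremal problem in the plane. The exponential dependence disappears at $\alpha=\sqrt2$ for general coresets. For subsets it disappears only at $1+1/\sqrt2$ when $k=1$, and at $1.841\ldots$ when $k\ge2$. At every fixed distortion strictly between $1$ and the subset threshold, subset coresets are exponentially larger than general ones in the worst case. The lower bounds hold for all $k$ and $z$ and carry a factor $k$. The upper bounds are existence results.
\end{abstract}

\section{Introduction}

This paper concerns the growth of Euclidean clustering coresets with the power $z$.

\paragraph{$(k,z)$-Clustering in $\R^d$.}
A dataset is a finite set $X\subseteq\R^d$ with positive weights $u$. A \emph{center set} is a nonempty set $C\subseteq\R^d$ of at most $k$ points. For $z\ge1$, put
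\[
d(x,C):=\min_{c\in C}\|x-c\|,\qquad
\cost_z(X,C):=\sum_{x\in X}u(x)\,d^z(x,C),\qquad
F(X,C):=\cost_z(X,C)^{1/z}.
\]
The normalized objective $F$ is measured in units of distance. It moves from $k$-median to $k$-center as $z$ goes from $1$ to $\infty$.

\paragraph{Coresets.}
An $\eps$-coreset is a weighted set that preserves $\cost_z(X,C)$ within $1\pm\eps$ for all $C$. Huang and Vishnoi~\cite{HV20} showed that importance sampling gives coresets of nearly optimal size when $\eps$ and $z$ are constant. They also proved a lower bound of $\Omega(k\min\{2^{z/20},d\})$ for $\eps=0.01$, which holds even for coresets with points outside $X$.

An error of one percent in $\cost_z$ is an error of order $1/z$ in $F$. One may therefore ask whether the exponential lower bound survives a constant error in $F$, and whether sampling input points is still the best strategy there.

\begin{definition}[\bf Coreset of distortion $\alpha$]
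Let $\alpha\ge1$. A finite set $S\subseteq\R^d$ with nonnegative weights is a coreset of distortion $\alpha$ for $X$ if
\[
F(S,C)\le F(X,C)\le\alpha\, F(S,C)\qquad\text{for every center set }C.
\]
It is a \emph{subset coreset} if $S\subseteq X$. We write $\Gen(k,z,\alpha)$ for the supremum, over all dimensions and datasets, of the smallest size of such a coreset. We write $\Sub(k,z,\alpha)$ for the same quantity for subset coresets.
\end{definition}

Two-sided errors are covered by rescaling the weights. In particular, an $\eps$-coreset is a coreset of distortion $\bigl(\frac{1+\eps}{1-\eps}\bigr)^{1/z}$ after rescaling.

\subsection{Our contributions}

We determine the exponential growth rates of $\Gen$ and $\Sub$. For $1\le\lambda\le\sqrt2$, define
\begin{align}
A_1(\lambda)&:=\frac1\lambda\ \max_{a,b}\ \max_{s^2+v^2\le1}\ \sqrt{\frac{(1+b)(1+bs+av)}{\max\{\lambda^2,\,1+bs\}}},\label{eq:A1}\\
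A_k(\lambda)&:=\frac1\lambda\ \max_{a,b}\ \max_{1\le D\le2}\ \frac{D\sqrt{1+b}}{\max\bigl\{\lambda\sqrt{1+(D-1)^2},\ \sqrt{a^2+(D-a)^2}\bigr\}}\qquad(k\ge2),\label{eq:A2}
\end{align}
where $a,b\ge0$ and $a^2+b^2=1$. By Lemma~\ref{lm:exposure}, $A_k$ decreases continuously and strictly from $\alpha_k^\star:=A_k(1)$ to $A_k(\sqrt2)=1$. Let $\Lambda_k(\alpha):=A_k^{-1}(\alpha)$ for $1\le\alpha\le\alpha_k^\star$, and let $\Lambda_k(\alpha):=1$ for larger $\alpha$.

\begin{theorem}[\bf Exact growth rates]\label{thm:main}
For every fixed integer $k\ge1$ and fixed $\alpha>1$,
\[
\lim_{z\to\infty}\Gen(k,z,\alpha)^{1/z}=\max\{1,\sqrt2/\alpha\},
\qquad
\lim_{z\to\infty}\Sub(k,z,\alpha)^{1/z}=\Lambda_k(\alpha).
\]
\end{theorem}

\begin{corollary}[\bf Thresholds and separation]\label{cor:sep}
Fix $k\ge1$ and $\alpha>1$. Then $\Gen(k,z,\alpha)=2^{o(z)}$ if and only if $\alpha\ge\sqrt2$, and $\Sub(k,z,\alpha)=2^{o(z)}$ if and only if $\alpha\ge\alpha_k^\star$. Here
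\begin{equation}\label{eq:thresholds}
\alpha_1^\star=1+\frac1{\sqrt2},\qquad
\alpha_k^\star=\max_{0\le a\le1}\,(1+a)\sqrt{\frac{1+\sqrt{1-a^2}}{1+a^2}}=1.841\ldots\quad(k\ge2).
\end{equation}
If $1<\alpha<\alpha_k^\star$, then $\Sub(k,z,\alpha)\ge2^{\Omega(z)}\cdot\Gen(k,z,\alpha)$ as $z\to\infty$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Optimal coreset size for fixed $k$ and fixed $\alpha>1$, as $z\to\infty$.}
\medskip
\begin{tabular}{llll}
\toprule
Coreset points & Centers & Optimal size & Subexponential exactly when\\
\midrule
arbitrary & $k\ge1$ & $(\max\{1,\sqrt2/\alpha\}+o(1))^z$ & $\alpha\ge\sqrt2=1.414\ldots$\\
input points & $k=1$ & $(\Lambda_1(\alpha)+o(1))^z$ & $\alpha\ge1+1/\sqrt2=1.707\ldots$\\
input points & $k\ge2$ & $(\Lambda_2(\alpha)+o(1))^z$ & $\alpha\ge1.841\ldots$\\
\bottomrule
\end{tabular}
\end{table}

For example, take $\alpha=\sqrt2$ and a fixed $k\ge2$. Every dataset has a coreset of size $2^{o(z)}$, while some datasets need $\Omega(1.17^z)$ input points. (Use $a=0.38$, $D=2$ and $\lambda^2=1.3844$ in~\eqref{eq:A2}.) This obstruction applies to every method that returns reweighted input points, however it chooses the sampling distribution and the weights.

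The lower bounds need no asymptotic assumption.

\begin{theorem}[\bf Size lower bounds]\label{thm:lower}
For all integers $k\ge1$ and all reals $z\ge1$ and $\alpha\ge1$,
\[
\Sub(k,z,\alpha)\ge\frac{k}{72}\,\Lambda_k(\alpha)^z,
\qquad
\Gen(k,z,\alpha)\ge\frac{k}{128z^2}\Bigl(\frac{\sqrt2}{\alpha}\Bigr)^z.
\]
\end{theorem}

For $0.01$-coresets in sufficiently high dimension, the second inequality turns the bound $\Omega(k2^{z/20})$ of~\cite{HV20} into $\Omega(k2^{z/2}/z^2)$. It also shows that an exponential bound persists when $\cost_z$ may be off by a factor $(\sqrt2-\delta)^z$, for any fixed small $\delta>0$. By Theorem~\ref{thm:main}, the constant $\sqrt2$ cannot be increased.

Our separation concerns growing $z$ and constant error in $F$, so it is consistent with the near-optimality result of~\cite{HV20} for constant $z$. We make no claim about the running time of our constructions, or about tightness when $k$ grows with $z$.

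\subsection{Other related works}

For constant $z$, the optimal size of subset $\eps$-coresets is now known to be $\tilde\Theta(\min\{k^{(2z+2)/(z+2)}\eps^{-2},k\eps^{-z-2}\})$, by work of Cohen-Addad, Larsen, Saulpic and Schwiegelshohn~\cite{CLSS22}, Huang, Li and Wu~\cite{HLW24}, and Hu, Huang, Li and Xu~\cite{HHLX26}. This bound suppresses factors that depend only on $z$, and those factors are our subject.

The constant $\sqrt2$ is familiar from farthest-neighbor queries, which are the case $k=1$, $z=\infty$. There a subset of dimension-independent size achieves $\sqrt2+\delta$, and $\sqrt2$ is a barrier~\cite{GIV01,AS15,HMV25}. An unweighted subset can never overestimate a maximum. For finite $z$, a sampled point carries the weight of many others, so overestimation becomes possible. This is the source of the larger thresholds in~\eqref{eq:thresholds}.

We use several existing ideas. The decomposition into rings is due to Chen~\cite{Chen09}. Lemma~\ref{lm:ranges} is a variant of the perceptron argument for covering numbers~\cite{Zhang02}. Lemma~\ref{lm:local} passes to smaller balls until no dense cap remains, as in the data-dependent hashing of Andoni and Razenshteyn~\cite{AR15}. Our lower bound for general coresets sharpens the argument of~\cite{HV20}, with its distant copies of coordinate vectors and its antipodal queries.

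\section{Our notions of exposure and roundness}

\paragraph{Exposure.}
Consider a point $x$ in a group centered at $\mu$, inside a larger population centered at $0$. The next quantity measures how far centers can stay from $x$ while serving both the group and the population.

\begin{definition}[\bf Exposure]\label{def:exposure}
Let $b\in[0,1]$, $a=\sqrt{1-b^2}$ and $\lambda\in[1,\sqrt2]$. Put $\mu=(b,0)$ and $x=(b,a)$. For a center set $C$ in any Euclidean space containing this plane, let
\[
H(C):=\max\Bigl\{\lambda\sqrt{1+d^2(0,C)},\ \sqrt{a^2+d^2(\mu,C)}\Bigr\}.
\]
The exposure is $\kappa_k(b,\lambda):=\sup_C d(x,C)/H(C)$.
\end{definition}

\begin{lemma}[\bf Properties of exposure]\label{lm:exposure}
\leavevmode
\begin{enumerate}
\item The supremum is attained by at most $\min\{k,2\}$ centers in the plane. Moreover, $\kappa_k(b,\lambda)\le\sqrt2/\lambda$ and $A_k(\lambda)=\max_b\sqrt{1+b}\,\kappa_k(b,\lambda)/\lambda$.
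\item $A_k$ is continuous and strictly decreasing, $A_k(\sqrt2)=1$, and $A_k(\lambda)>\sqrt2/\lambda$ for $\lambda<\sqrt2$.
\item The values $A_k(1)$ are those in~\eqref{eq:thresholds}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bound on $\kappa_k$ follows from $d(x,C)\le1+d(0,C)\le\sqrt2\sqrt{1+d^2(0,C)}$.

For a single center $c$, put $h=1+\|c\|^2$ and $(s,v)=-2(c_1,c_2)/h$. This point lies in the closed unit disk, and every point of the disk arises from a planar $c$. We have $\|x-c\|^2=h(1+bs+av)$ and $a^2+\|\mu-c\|^2=h(1+bs)$. Hence
\[
\kappa_1(b,\lambda)^2=\max_{s^2+v^2\le1}\frac{1+bs+av}{\max\{\lambda^2,1+bs\}}.
\]

Now let $k\ge2$ and $D=d(x,C)$. Put $\phi_r(D)=D/\sqrt{r^2+(D-r)^2}$. This function is nondecreasing for $D\le2r$ and nonincreasing for $D\ge2r$. If $D\ge1$, then $d(0,C)\ge D-1$ and $d(\mu,C)\ge D-a$, so
\[
d(x,C)/H(C)\le\min\{\phi_1(D)/\lambda,\ \phi_a(D)\}.
\]
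Equality holds for $C=\{-(D-1)x,\ (b,a-D)\}$. If $D<1$, the ratio is at most $1/\lambda$, which is the value at $D=1$. Values $D>2$ give no improvement, by monotonicity. This yields~\eqref{eq:A2}.

(2) Both~\eqref{eq:A1} and~\eqref{eq:A2} maximize continuous functions over fixed compact sets, so $A_k$ is continuous. It is strictly decreasing because $\kappa_k$ is nonincreasing in $\lambda$. Part (1) gives $A_k(\lambda)\le2/\lambda^2$. Also $A_k\ge A_1$, and $b=s=1$ gives $A_1(\sqrt2)\ge1$. So $A_k(\sqrt2)=1$.

For $\lambda<\sqrt2$, let $a>0$ tend to $0$, and take $s=(\lambda^2-1)/b$ and $v=\sqrt{1-s^2}$. Then $v$ tends to a positive constant, and
\[
\lambda^2A_1(\lambda)^2\ge(1+b)(1+av/\lambda^2)\ge(2-a^2)(1+av/\lambda^2)>2
\]
for small $a$.

(3) We have $\kappa_1(b,1)^2=1+a$, attained at $(s,v)=(0,1)$. The product $(1+a)(1+b)$ is largest at $a=b=1/\sqrt2$. For $k\ge2$, the functions $\phi_1$ and $\phi_a$ agree at $D=1+a\in[2a,2]$. The first is nondecreasing before this point and the second is nonincreasing after it. Hence $\kappa_k(b,1)=(1+a)/\sqrt{1+a^2}$.
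\end{proof}

\paragraph{Roundness.}
The second notion describes distributions that look like a high-dimensional sphere to any $k$ centers.

\begin{definition}[\bf Round distribution]
A finitely supported distribution on $\R^d$ is $(o,R,\gamma)$-round if $\bigl|\|x-o\|-R\bigr|\le\gamma$ on its support, and $\Pr[\,|\ip{x-o}{v}|>\gamma\,]\le1/(2k)$ for every unit vector $v$.
\end{definition}

For such a distribution and any center set $C$,
\begin{equation}\label{eq:round}
\Pr\Bigl[\,\bigl|d(x,C)-\sqrt{R^2+d^2(o,C)}\bigr|\le3\gamma\Bigr]\ge\frac12.
\end{equation}
Indeed, with probability at least $1/2$, the component of $x-o$ along each $c-o$, $c\in C$, has length at most $\gamma$. For a given $c$, deleting that component moves $x$ by at most $\gamma$. It leaves a vector orthogonal to $c-o$ whose length is within $2\gamma$ of $R$.

\section{Prior results on size reduction and ranges}

The only result we use as a black box is an initial size reduction.

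\begin{theorem}[{\cite[Corollary 4.18]{BJKW21}; see also \cite[Theorem 1.4]{HLW24}}]\label{thm:prior}
For $z\ge1$ and $0<\eps<1/2$, every weighted Euclidean dataset has an $\eps$-coreset of size $2^{O(z)}\tilde O(k^2\eps^{-4})$ that is a reweighted subset.
\end{theorem}

We need only that the size is $2^{\poly(z)}$ for fixed $k$ and $\eps=1/3$. The next lemma is of a standard type, and we prove the form that we use.

\begin{lemma}[\bf Approximate ranges]\label{lm:ranges}
Let $Y\subseteq\R^d$ have $n$ points and let $0<\eta<1$. There is a family $\calR$ of $(2n)^{O(k/\eta^2)}$ subsets of $Y$ such that, for every center set $C$ and every $r\ge0$, some $B\in\calR$ satisfies
\[
\{x\in Y:d(x,C)\ge r\}\subseteq B\subseteq\{x\in Y:d(x,C)\ge(1-\eta)r\}.
\]
\end{lemma}

\begin{proof}
It suffices to treat one center $c$ and take $k$-fold intersections. Let $x_0\in Y$ be nearest to $c$, and write $c-x_0=\rho\xi$ with $\rho\ge0$ and $\|\xi\|=1$. Put $\gamma=\eta/8$ and start with $v=0$. While some unit vector $e=\pm(x-x_0)/\|x-x_0\|$ with $x\in Y\setminus\{x_0\}$ has $\ip{\xi-v}{e}>\gamma$, add $\gamma e$ to $v$. Each step lowers $\|\xi-v\|^2$ by more than $\gamma^2$. So, given $x_0$, there are at most $(2n+1)^{1/\gamma^2}$ possible final vectors $v$.

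Let $q(x)=\|x-x_0\|^2-2\rho\ip{v}{x-x_0}+\rho^2$. For $x\in Y$,
\[
\bigl|q(x)-\|x-c\|^2\bigr|\le2\gamma\rho\|x-x_0\|\le\tfrac\eta2\|x-c\|^2.
\]
Thus $B=\{x:q(x)\ge(1-\eta/2)r^2\}$ satisfies both inclusions. Given $x_0$ and $v$, this set is cut by a halfplane from the planar points $(\|x-x_0\|^2,\ip{v}{x-x_0})$. There are $O(n^2)$ such sets.
\end{proof}

\section{Technical overview}

\paragraph{The hard instance.}
Take about $\lambda^z$ groups of weight one. Group $i$ consists of many points $be_i+ae_{i\ell}$, where the vectors $e_i,e_{i\ell}$ are orthonormal. A small subset misses some group $i$, and the query $-e_i$ forces its total weight to be at least $(\sqrt{1+b}/\alpha)^z$. A second query, aimed at the heaviest retained point, shows that no point can have weight much above $\kappa_k(b,\lambda)^{-z}$. Balancing the two constraints gives $\alpha=A_k(\lambda)$.

\paragraph{Why new points help.}
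The point $e_i$ is the center of group $i$, pushed outward to the unit sphere. To a query aimed at another group, it looks exactly like an input point. It has no component along any $e_{i\ell}$, however, and it can safely carry weight $((1+b)/2)^{z/2}$. The factors $1+b$ cancel, and about $(\sqrt2/\alpha)^z$ such points suffice.

\paragraph{From the hard instance to all datasets.}
After a reduction to the unit ball, the cost of each query is witnessed by one of $2^{\poly(z)}$ ranges. Our main technical lemma shows that every family of sufficiently heavy ranges has a subfamily of relative size $2^{-o(z)}$ with the geometry above: round groups whose centers are also round. One sample handles this whole subfamily. We repeat $2^{o(z)}$ times and take the union, which changes $F$ by only a factor $1+o(1)$.

\section{Our construction and main theorem}

In this section $k$, $\alpha$ and $\lambda$ are fixed and $z\to\infty$. We put
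\[
\eta:=1/\ln z,\qquad m:=\bigl\lceil2^{\sqrt z}\lambda^z\bigr\rceil.
\]
For nonnegative quantities, $f\preceq g$ means $f\le(1+o(1))g+o(1)$. All asymptotic estimates are uniform in the dataset, the dimension and the center set.

\begin{theorem}[\bf Upper bound]\label{thm:upper}
Let $\lambda\in[1,\sqrt2]$ and $\alpha\ge\sqrt2/\lambda$. Every dataset has a coreset of distortion $\alpha+o(1)$ and size $2^{o(z)}\lambda^z$. If $\alpha\ge A_k(\lambda)$, it can be taken to be a subset coreset.
\end{theorem}

The main step is the following version with additive error.

\begin{theorem}[\bf Datasets in the unit ball]\label{thm:ball}
Let $\lambda,\alpha$ be as in Theorem~\ref{thm:upper}. Suppose $X$ lies in the unit ball, has total weight $1$, and has at most $2^{\poly(z)}$ points. There is a weighted set $S$ of size $2^{o(z)}\lambda^z$ with
\[
F(S,C)\preceq F(X,C)\preceq\alpha F(S,C)\qquad\text{for all }C.
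\]
If $\alpha\ge A_k(\lambda)$, we can take $S\subseteq X$.
\end{theorem}

\subsection{Proof of the main Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sep}]
The lower bounds follow from Theorem~\ref{thm:lower} and $\Gen\ge1$. For the upper bounds, fix $\alpha'\in(1,\alpha)$. Apply Theorem~\ref{thm:upper} to $\alpha'$, with $\lambda=\max\{1,\sqrt2/\alpha'\}$ for general coresets and $\lambda=\Lambda_k(\alpha')$ for subsets. In the second case $\alpha'\ge A_k(\lambda)\ge\sqrt2/\lambda$. For large $z$ the distortion is at most $\alpha$. Now let $\alpha'\to\alpha$ and use continuity.

The thresholds follow from Lemma~\ref{lm:exposure}(3). If $1<\alpha\le\sqrt2$, then $A_k(\sqrt2/\alpha)>\alpha$ by Lemma~\ref{lm:exposure}(2), so $\Lambda_k(\alpha)>\sqrt2/\alpha$. If $\sqrt2<\alpha<\alpha_k^\star$, then $\Lambda_k(\alpha)>1$. This gives the separation.
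\end{proof}

\subsection{Reducing to the unit ball}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:prior}, we may assume $|X|\le2^{\poly(z)}$, at the price of a factor $2^{1/z}$ in the distortion. If $|X|\le k$, we keep $X$. Otherwise we scale so that $\min_CF(X,C)=1$, and we fix an optimal clustering.

Consider one of its clusters, with center $c^\star$ and weight $W$. Put $\rho=W^{-1/z}$ and $e(x)=\|x-c^\star\|$. Minkowski's inequality, applied to $d(c^\star,C)\le e(x)+d(x,C)$, gives
\begin{equation}\label{eq:anchor}
d(c^\star,C)/\rho\le1+F(X,C)\le2F(X,C).
\end{equation}
Split the cluster into rings $R_0=\{e(x)\le\rho\}$ and $R_j=\{2^{j-1}\rho<e(x)\le2^j\rho\}$ for $j\ge1$. Each satisfies $2^j\rho\cdot u(R_j)^{1/z}\le2$. So we may normalize a nonempty ring $R$, apply Theorem~\ref{thm:ball}, and undo the normalization. The additive error stays $o(1)$, and we obtain $S_R$ with
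\[
F(S_R,C)\preceq F(R,C)\preceq\alpha F(S_R,C).
\]

Let $h=\lceil\log_2(4/\eta)\rceil$, and call $R_j$ \emph{outer} if $j>h$. We use $S_R$ for each nonempty ring that is not outer. We do the same for the outer rings if at most $(k+1)h$ of them are nonempty.

Otherwise, let $O$ be the union of the outer rings. Choose $y_0,\dots,y_k\in O$ whose ring indices increase by at least $h$ each time, so that $e(y_{i+1})\ge(2/\eta)e(y_i)$. Let $S_O$ consist of these points, with weights $e(y_i)^{-z}$. A center $c$ with $\|c-y_i\|<(1-\eta)e(y_i)$ satisfies $\eta e(y_i)<\|c-c^\star\|<2e(y_i)$. These $k+1$ intervals are disjoint, so $F(S_O,C)\ge1-\eta$ for every $C$. All points of $O$ have $e(x)\ge\rho/\eta$, and hence $u(O)^{1/z}\le\eta/\rho$. By~\eqref{eq:anchor},
\[
F(O,C)\le1+2\eta F(X,C),\qquad
F(S_O,C)\le(k+1)^{1/z}\bigl(1+2\eta F(X,C)\bigr).
\]

We have split $X$ into $O(k^2h)$ pieces $Y$. Since $F(X,C)\ge1$, each piece satisfies
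\[
F(S_Y,C)\le(1+o(1))F(X,C),\qquad
F(Y,C)\le(\alpha+o(1))F(S_Y,C)+o(1)F(X,C).
\]
The value of $F$ on a union of $2^{o(z)}$ weighted sets, with weights added, is within $1+o(1)$ of its largest value on one of them. So the union of the sets $S_Y$ has distortion $\alpha+o(1)$ after its weights are rescaled.
\end{proof}

\subsection{Analyzing a dataset in the unit ball}

Let $X$ be as in Theorem~\ref{thm:ball}. For nonempty $Y\subseteq X$, let $u_Y$ be the distribution on $Y$ proportional to $u$. The following lemma is proved in Section~\ref{sec:structure}.

\begin{lemma}[\bf Two-level structure]\label{lm:structure}
Let $\calB$ be a nonempty family of at most $2^{\poly(z)}$ subsets of $X$, each of weight at least $\eta^z$. There are a subfamily $\calB^\star$ with $|\calB^\star|\ge2^{-o(z)}|\calB|$, sets $K_B\subseteq B$ and points $\mu_B$ for $B\in\calB^\star$, a point $o$, and numbers $p>0$, $a>0$, $b\ge0$ with the following properties. Put $U=\bigcup_{B\in\calB^\star}K_B$, $P=u(U)$ and $\sigma=\sqrt{a^2+b^2}$.
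\begin{enumerate}
\item[P1.] $p\le u(K_B)\le u(B)\le2^{o(z)}p$ for all $B\in\calB^\star$.
\item[P2.] Each point belongs to $K_B$ for at most $\poly(z)\,(p/P)\,|\calB^\star|$ sets $B\in\calB^\star$.
\item[P3.] Each $u_{K_B}$ is $(\mu_B,a,5\eta)$-round, and $u_U$ is $(o,\sigma,5\eta)$-round. For uniform $B\in\calB^\star$, the distribution of $\mu_B$ is $(o,b,5\eta)$-round.
\item[P4.] $\|\mu_B-o\|=b$. Every $x\in K_B$ is within $5\eta$ of a point $\tilde x\in\R^{d+1}\supseteq\R^d$ such that $\tilde x-\mu_B$ has length $a$ and is orthogonal to $\mu_B-o$.
\end{enumerate}
\end{lemma}

A \emph{$\Gamma$-sample} from a distribution consists of $m$ independent draws, each with weight $\Gamma^z/m$. We use Chernoff bounds in the following form. Given $2^{\poly(z)}$ events, with probability $1-o(1)$ the following holds for all of them:
\begin{quote}
$(\ast)$ An event whose expected count among the draws is $E$ occurs at most $2E+2^{\sqrt z}$ times. If $E\ge2^{\sqrt z-1}$, it occurs at least $E/2$ times.
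\end{quote}
This is because each failure has probability $\exp(-\Omega(2^{\sqrt z}))$.

\begin{lemma}[\bf Sampling]\label{lm:sample}
Let $\nu$ be supported on at most $2^{\poly(z)}$ points, and let $S$ be a $\Gamma$-sample from $\nu$ with $\Gamma\le1$. With probability $1-o(1)$, the following hold for all $C$.
\begin{enumerate}
\item $F(S,C)\preceq\max\bigl\{\Gamma\,(\E_\nu d^z(x,C))^{1/z},\ (\Gamma/\lambda)\max_{x\in S}d(x,C)\bigr\}$.
\item If $\nu$ is $(o,R,5\sqrt\eta)$-round, then $\Gamma\sqrt{R^2+d^2(o,C)}\preceq F(S,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply $(\ast)$ to the ranges that Lemma~\ref{lm:ranges} gives for the support of $\nu$.

(1) Let $D=\max_{x\in S}d(x,C)$. Draws at distance at most $D/2$ contribute at most $D^z$ to the sum of $z$-th powers, since $m\le2^z$. The other distances lie in $O(1/\eta)$ intervals $[r,(1+\eta)r]$ with $r\le D$. Let $B$ be the range for $(C,r)$. The interval contains at most $2m\nu(B)+2^{\sqrt z}$ draws, and $\nu(B)(1-\eta)^zr^z\le\E_\nu d^z(x,C)$. So the sum over all draws is at most $2^{o(z)}(m\,\E_\nu d^z(x,C)+D^z)$. Multiply by $\Gamma^z/m$ and take roots.

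(2) Let $r=\max\{0,\sqrt{R^2+d^2(o,C)}-15\sqrt\eta\}$. By~\eqref{eq:round}, the range for $(C,r)$ has probability at least $1/2$. So at least $m/4$ draws are at distance at least $(1-\eta)r$ from $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Write $d(B,C)=\min_{x\in B}d(x,C)$. Call a weighted set $S$ \emph{safe} if $F(S,C)\preceq F(X,C)$ for all $C$. Say that $S$ \emph{serves} $B\subseteq X$ if $u(B)^{1/z}d(B,C)\preceq\alpha F(S,C)$ for all $C$.

Let $\calR$ be the family of Lemma~\ref{lm:ranges} for $X$. It suffices to find a safe set of the stated size that serves every $B\in\calR$ with $u(B)\ge\eta^z$. To see this, fix $C$. The distances $d(x,C)$ lie in an interval of length $2$, so some interval $[r,r+\eta]$ with $r\ge0$ carries an $\Omega(\eta)$ fraction of the cost. The range $B$ for $(C,r)$ then satisfies
\[
F(X,C)\preceq u(B)^{1/z}d(B,C).
\]
If $B$ is served, we are done. If $u(B)<\eta^z$, the right side is at most $\eta(F(X,C)+2)$. This forces $F(X,C)=o(1)$, and the required inequality holds trivially.

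We will show that, in the situation of Lemma~\ref{lm:structure}, some safe set of at most $m$ points serves all of $\calB^\star$, and that it consists of input points if $\alpha\ge A_k(\lambda)$. We apply this repeatedly to the family of ranges that still have to be served. After $2^{o(z)}(1+\ln|\calR|)=2^{o(z)}$ rounds none remains. The union of the resulting sets is safe and has size $2^{o(z)}\lambda^z$.

\paragraph{Estimates for one round.}
Put $g=p^{1/z}$, $G=P^{1/z}$ and $\beta=b/\sigma$, so that $g\le G\le1$. For a center set $C$, write $t=d(o,C)$. By P1, P3 and~\eqref{eq:round},
\begin{equation}\label{eq:supply}
G\sqrt{\sigma^2+t^2}\preceq F(X,C),\qquad
g\sqrt{a^2+d^2(\mu_B,C)}\le2^{1/z}F(K_B,C)+15\eta g.
\end{equation}
Also, some point of $K_B$ is within $\sqrt{a^2+(b+t)^2}+15\eta$ of $C$. Since $2bt\le\beta(\sigma^2+t^2)$, P1 gives
\begin{equation}\label{eq:demand}
u(B)^{1/z}d(B,C)\preceq g\sqrt{1+\beta}\,\sqrt{\sigma^2+t^2}\qquad(B\in\calB^\star).
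\end{equation}
In each case below, the sample has all the stated properties with probability $1-o(1)$.

\paragraph{Case 1: $G\le\lambda g$.}
Let $S$ be a $\Gamma$-sample from $u_U$ with $\Gamma=G/\alpha$. The expected number of draws in each $K_B$ is at least $mp/P\ge2^{\sqrt z}$. By $(\ast)$, each $K_B$ receives weight at least $p/(2\alpha^z)$. So $S$ serves $\calB^\star$, by P1.

The first term in Lemma~\ref{lm:sample}(1) is at most $F(X,C)$. For $x\in U$ we have $d(x,C)\le\sigma+t+5\eta$. Hence~\eqref{eq:supply} gives
\[
\frac\Gamma\lambda\, d(x,C)\preceq\frac{\sqrt2}{\alpha\lambda}F(X,C)\le F(X,C),
\]
and $S$ is safe.

\paragraph{Case 2: $G>\lambda g$, and either $\alpha\ge A_k(\lambda)$ or $\beta\le\sqrt\eta$.}
Let $S$ be a $\Gamma$-sample from $u_U$ with
\begin{equation}\label{eq:Gamma}
\Gamma=g\sqrt{1+\beta}/\alpha\le\lambda g<G.
\end{equation}
By Lemma~\ref{lm:sample}(2) and~\eqref{eq:demand}, $S$ serves $\calB^\star$. The first term in Lemma~\ref{lm:sample}(1) is again at most $F(X,C)$.

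For the second term, let $x\in K_B$. By P4, the triangle $(o,\mu_B,\tilde x)$ is a copy, scaled by $\sigma$, of the triangle in Definition~\ref{def:exposure} with parameter $\beta$. Therefore
\[
d(x,C)\le\kappa_k(\beta,\lambda)\max\Bigl\{\lambda\sqrt{\sigma^2+t^2},\ \sqrt{a^2+d^2(\mu_B,C)}\Bigr\}+5\eta.
\]
Using $\lambda g<G$ and~\eqref{eq:supply}, we get
\[
\frac\Gamma\lambda\,d(x,C)\preceq\frac{\sqrt{1+\beta}\,\kappa_k(\beta,\lambda)}{\alpha\lambda}\,F(X,C).
\]
The coefficient is at most $1$ if $\alpha\ge A_k(\lambda)$. It is at most $1+o(1)$ if $\beta\le\sqrt\eta$, because $\kappa_k\le\sqrt2\le\alpha\lambda$. So $S$ is safe.

\paragraph{Case 3: $G>\lambda g$, $\alpha<A_k(\lambda)$ and $\beta>\sqrt\eta$.}
This is the only case that uses new points. Define
\[
y_B:=o+(\mu_B-o)/\beta.
\]
By P3 and P4, the distribution of $y_B$ for uniform $B\in\calB^\star$ is $(o,\sigma,5\sqrt\eta)$-round. Draw $B_1,\dots,B_m$ independently and uniformly from $\calB^\star$. Let $S$ be the $\Gamma$-sample $y_{B_1},\dots,y_{B_m}$, with $\Gamma$ as in~\eqref{eq:Gamma}. As in Case 2, $S$ serves $\calB^\star$.

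We have $\|y_B-\mu_B\|=\sigma-b$ and $1+(\sigma-b)^2/a^2=2/(1+\beta)$. By Cauchy--Schwarz,
\[
d(y_B,C)\le\sigma-b+d(\mu_B,C)\le\sqrt{\frac2{1+\beta}}\,\sqrt{a^2+d^2(\mu_B,C)}.
\]
The $z$-th root of the weight of a draw is at most $\Gamma/\lambda\le g\sqrt{(1+\beta)/2}$. So~\eqref{eq:supply} and Minkowski's inequality give
\[
F(S,C)\le\Bigl(2\sum_{i=1}^m\cost_z(K_{B_i},C)\Bigr)^{1/z}+15\eta g\,m^{1/z}.
\]
The last term is $o(1)$. By P2 and $p/P<\lambda^{-z}$, each point of $X$ lies in at most $\poly(z)2^{\sqrt z}$ of the sets $K_{B_i}$ in expectation. By $(\ast)$, every point lies in at most $2^{o(z)}$ of them. The sum is thus at most $2^{o(z)}\cost_z(X,C)$, and $S$ is safe.
\end{proof}

\subsection{Proof of the main technical Lemma~\ref{lm:structure}}\label{sec:structure}

Let $\tau=\exp(-\eta^2\sqrt z)$. This tends to zero faster than any inverse polynomial in $z$.

\begin{lemma}[\bf Localization]\label{lm:local}
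Let $\nu$ be a finitely supported distribution in the unit ball. There is a set $Z$ with $\nu(Z)\ge e^{-\sqrt z}$, contained in a ball with center $o$ and radius $R$, where $\|o\|\le1$ and $R\le1$, such that for every unit vector $v$,
\[
\Pr[\,\|x-o\|<R-\eta\mid x\in Z\,]\le\tau,\qquad
\Pr[\,|\ip{x-o}{v}|>\eta\mid x\in Z\,]\le2\tau.
\]
\end{lemma}

\begin{proof}
Let $\rad$ denote the radius of the minimum enclosing ball. Among nonempty subsets of the support, choose $Z$ to maximize $\ln\nu(Z)-\sqrt z\,\rad(Z)^2$. Let $o$ and $R$ be the center and radius of its minimum enclosing ball; the center lies in the convex hull of $Z$. Comparison with the whole support gives $\nu(Z)\ge e^{-\sqrt z}$.

By maximality, every $Z'\subseteq Z$ with $\rad(Z')^2\le R^2-\eta^2$ has $\nu(Z')\le\tau\nu(Z)$. This applies to the points with $\|x-o\|<R-\eta$, if there are any. It also applies to the points with $\ip{x-o}{v}>\eta$, since these satisfy $\|x-o-\eta v\|^2\le R^2-\eta^2$. The same holds for $-v$.
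\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:structure}]
\emph{Localizing each set.}
Apply Lemma~\ref{lm:local} to each $u_B$. This gives $B'\subseteq B$ with a center $\mu'_B$ and a radius $a_B$. We have $u(B')\in[e^{-\sqrt z}\eta^z,1]$ and $a_B\in[0,1]$. By pigeonholing, there are $p_0>0$ and $a>0$ such that a $1/\poly(z)$ fraction of the sets satisfy
\[
p_0\le u(B')\le2p_0,\qquad|a_B-a|\le\eta.
\]

\emph{Localizing the centers.}
Apply Lemma~\ref{lm:local} to the distribution of $\mu'_B$, with $B$ uniform among these sets. This gives a center $o$, a radius $b$, and a subfamily $\calB'$ with $|\calB'|\ge2^{-o(z)}|\calB|$. For $B\in\calB'$, choose a unit vector $v_B$ with $\mu'_B-o=\|\mu'_B-o\|v_B$, and put $\mu_B=o+bv_B$.

Draw $B$ uniformly from $\calB'$, and then draw $x$ from $u_{B'}$. Call the pair $(B,x)$ \emph{good} if
\[
\|\mu'_B-o\|\ge b-\eta,\qquad\|x-\mu'_B\|\ge a_B-\eta,\qquad|\ip{x-\mu'_B}{v_B}|\le\eta.
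\]
This has probability at least $1-4\tau$. For a good pair, $\|\mu_B-\mu'_B\|\le\eta$. Deleting the $v_B$-component of $x-\mu'_B$ changes that vector by at most $\eta$ and leaves a vector whose length is within $3\eta$ of $a$. Rescale it to length $a$, using the extra coordinate if it is zero, and add it to $\mu_B$. The result is a point $\tilde x$ as in P4. In particular, $\|x-\mu_B\|$ and $\|x-o\|$ are within $5\eta$ of $a$ and $\sigma$, respectively.

\emph{Equalizing multiplicities.}
Let $n(x)$ be the number of $B\in\calB'$ with $x\in B'$. There is a power of two $M$ such that, with probability at least $\theta:=1/(2+2\log_2|\calB|)\ge1/\poly(z)$, the pair is good and $M\le n(x)<2M$. Let $K_B$ be the set of $x\in B'$ for which both conditions hold. Put
\[
p=\theta p_0/2,\qquad\calB^\star=\{B\in\calB':u(K_B)\ge p\}.
\]
For $B\notin\calB^\star$, the conditional probability of $x\in K_B$ is below $\theta/2$. Hence $|\calB^\star|\ge\theta|\calB'|/2$. Property P4 holds by construction, and P1 holds because $u(B)\le2e^{\sqrt z}p_0$.

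Double counting gives $p|\calB^\star|\le\sum_{B\in\calB^\star}u(K_B)\le2MP$. It also gives, for every $Y\subseteq U$,
\begin{equation}\label{eq:count}
M\,u(Y)\le\sum_{B\in\calB'}u(Y\cap B')\le2p_0|\calB'|\Pr[x\in Y]\le\frac{8}{\theta^2}\,p\,|\calB^\star|\Pr[x\in Y].
\end{equation}
With $Y=U$ we get $2M\le16\theta^{-2}(p/P)|\calB^\star|$, which proves P2.

\emph{Roundness.}
The conditions on distances in P3 were checked above. Fix a unit vector $v$.
\begin{itemize}
\item Since $u(K_B)\ge\theta u(B')/4$, the event $|\ip{x-\mu_B}{v}|>2\eta$ has probability at most $8\tau/\theta$ under $u_{K_B}$.
\item For uniform $B\in\calB^\star$, the event $|\ip{\mu_B-o}{v}|>2\eta$ has probability at most $4\tau/\theta$.
\item For the random pair $(B,x)$, the event $|\ip{x-o}{v}|>2\eta$ has probability at most $4\tau$. By~\eqref{eq:count} and $p|\calB^\star|\le2MP$, it has probability at most $64\tau/\theta^2$ under $u_U$.
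\end{itemize}
All three bounds are below $1/(2k)$ for large $z$, which proves P3.
\end{proof}

\section{Size lower bounds}

We now prove Theorem~\ref{thm:lower}. A dataset of $k+1$ distinct points has positive cost for every center set, so each of its coresets has more than $k$ points. We may therefore assume, for each inequality, that the claimed bound exceeds $k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for subset coresets]
Let $\lambda=\Lambda_k(\alpha)$. By our assumption $\lambda^z\ge4$, so $\lambda>1$ and $A_k(\lambda)=\alpha$. Choose a maximizing $b$ in Lemma~\ref{lm:exposure}(1), and put $a=\sqrt{1-b^2}$ and $\kappa=\kappa_k(b,\lambda)$. Then
\begin{equation}\label{eq:balance}
\alpha\lambda=\sqrt{1+b}\;\kappa\le\sqrt{2+2b}\,/\lambda.
\end{equation}
Let $C_0$ be a planar set of at most $\min\{k,2\}$ centers attaining $\kappa$, and let $H=H(C_0)$.

\paragraph{The dataset.}
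Let $n=\lfloor\lambda^z\rfloor$ and $L=\lceil2^{z/2}\rceil$. Take orthonormal vectors $e_i$ and $e_{i\ell}$ for $i\in[n]$ and $\ell\in[L]$. A \emph{block} consists of the points
\[
x_{i\ell}=be_i+ae_{i\ell},
\]
each with weight $1/L$. The points with a common index $i$ form a \emph{group}, which has weight one.

Let $X$ consist of $q=\max\{1,\lfloor k/2\rfloor\}\ge k/3$ translates of the block. We describe centers in the local coordinates of each block. The translates are so far apart that, in the queries below, each input point is served by a center of its own block.

Suppose $S\subseteq X$ has distortion $\alpha$ and $|S|<q\lambda^z/24$. Call a block \emph{sparse} if it contains fewer than $\lambda^z/12$ points of $S$. More than $q/2$ blocks are sparse. Let $W$ be the total weight of $S$ in the sparse blocks. Placing a center at the origin of every block shows that the total weight of $S$ is at most $qn$.

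\paragraph{The weight $W$ is large.}
Every sparse block has a group $i$ that $S$ misses. Place its center at $-e_i$, and place the centers of the other blocks at their origins. In a sparse block, the missed group is at distance $\sqrt{2+2b}$ and all points of $S$ are at distance $\sqrt2$. Hence
\[
\frac q2(2+2b)^{z/2}\le\alpha^z\bigl(W2^{z/2}+qn\bigr).
\]
By~\eqref{eq:balance} and $\lambda^z\ge4$, we have $\alpha^zn\le(2+2b)^{z/2}/4$. Therefore
\begin{equation}\label{eq:W}
W\ge\frac q4\Bigl(\frac{\sqrt{1+b}}{\alpha}\Bigr)^z=\frac q4\Bigl(\frac\lambda\kappa\Bigr)^z.
\end{equation}

\paragraph{Some cost is overestimated.}
In each block, choose a heaviest point $x_{i\ell}$ of $S$, or any input point if $S$ misses the block. Place a copy of $C_0$ in the plane with axes $e_i,e_{i\ell}$. The union $C$ of these copies has at most $k$ centers. Within the block,
\begin{itemize}
\item the points of the other groups are at distance $\sqrt{1+d^2(0,C_0)}\le H/\lambda$;
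\item the other points of group $i$ are at distance $\sqrt{a^2+d^2(\mu,C_0)}\le H$;
\item the point $x_{i\ell}$ is at distance $\kappa H$.
\end{itemize}
Since $\kappa\le\sqrt2$,
\[
\cost_z(X,C)\le q\bigl(n\lambda^{-z}+1+\kappa^z/L\bigr)H^z\le3qH^z.
\]
The chosen points of the sparse blocks have total weight greater than $12W/\lambda^z$ in $S$. By~\eqref{eq:W},
\[
\cost_z(S,C)>\frac{12W}{\lambda^z}(\kappa H)^z\ge3qH^z,
\]
a contradiction. Thus $|S|\ge q\lambda^z/24\ge k\lambda^z/72$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for general coresets]
Let $n=\lfloor(\sqrt2/\alpha)^z/8\rfloor$. By our assumption $n\ge1$, so $n\ge(\sqrt2/\alpha)^z/16$. Let $X=\{o_j+e_i:j\in[k],\,i\in[n]\}\subseteq\R^n$ have unit weights, where the points $o_j$ are at pairwise distance at least $\Delta$.

Let $S\subseteq\R^n$ have distortion $\alpha$, and partition it into sets $S_j$ according to the nearest $o_j$. Consider a query $C=\{c_1,\dots,c_k\}$ with $\|c_j-o_j\|=1$ for all $j$. For $y\in S_j$ and $j'\ne j$, we have $\|y-c_{j'}\|\ge\max\{\|y-o_j\|,\Delta/2\}-1$, while $\|y-c_j\|\le\|y-o_j\|+1$. We fix $\Delta$ large enough, in terms of $z$ alone, that
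\begin{equation}\label{eq:own}
d^z(y,C)\le\|y-c_j\|^z\le2\,d^z(y,C)\qquad(y\in S_j)
\end{equation}
and that each input point $o_j+e_i$ is served by $c_j$.

Suppose $|S|<kn/(8z^2)$. Then more than $k/2$ indices $j$ have $|S_j|<n/(4z^2)$; call these sparse. Put $\delta=1/(2z)$. A vector $y$ has at most $4z^2$ coordinates of absolute value above $\delta\|y\|$. So each sparse $j$ has an index $i_j$ with $|\ip{y-o_j}{e_{i_j}}|\le\delta\|y-o_j\|$ for all $y\in S_j$. For these $y$, both values $\|y-o_j\pm e_{i_j}\|^2$ lie in $(1\pm\delta)(\|y-o_j\|^2+1)$. Their ratio, raised to the power $z/2$, is at most $\bigl(\frac{1+\delta}{1-\delta}\bigr)^{z/2}\le2$.

Choose $i_j$ arbitrarily for the other $j$. Let $C^+=\{o_j+e_{i_j}:j\in[k]\}$, and obtain $C^-$ by replacing $e_{i_j}$ with $-e_{i_j}$ for each sparse $j$. By~\eqref{eq:own}, $\cost_z(S,C^-)\le4\,\cost_z(S,C^+)$. Hence
\[
\frac k2\,2^z<\cost_z(X,C^-)\le4\alpha^z\cost_z(X,C^+)\le4\alpha^zkn\,2^{z/2}\le\frac k2\,2^z,
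\]
a contradiction. Thus $|S|\ge kn/(8z^2)\ge k(\sqrt2/\alpha)^z/(128z^2)$.
\end{proof}

\end{document}
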